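# Nesting constants of radial kernels and the dimension of the input space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narrowing a radial kernel on a set $X\subset\mathbb R^d$ by a factor $r$ increases squared norms in its reproducing kernel Hilbert space (RKHS) by at most $r^d$. We determine which dimension of $X$ should replace $d$. For every set $X$, the best constant valid for all radial kernels is $r^{\kappa+o(1)}$ with an integer $\kappa$, which we describe in terms of rescaled copies of $X$. The constant $r^d$ is optimal exactly when no nonzero polynomial vanishes on $X$. On an algebraic variety we obtain an explicit bound that is linear in the degree and whose exponent is the dimension of the variety. The results are applied to approximation error functions and to Student's kernel.

## 1 Introduction

A basic tool in the analysis of learning with the Gaussian kernels $k_t(x,x')=e^{-t^2\|x-x'\|^2}$ is that their RKHSs $H_t(X)$ increase with $t$. For $X\subset\mathbb R^d$ and $r\ge1$, the inclusion of $H_t(X)$ into $H_{rt}(X)$ has squared norm at most $r^d$, see [15], [14, Prop. 4.46], and also [3, Sec. 6]. Scovel, Hush, Steinwart, and Theiler [13, Lem. 4.6] carried this bound over to all radial kernels, that is, to all mixtures of Gaussians. Zhang and Zhao [18, Prop. 3.5] showed that it is attained on $X=\mathbb R^d$. However, the bound takes no account of $X$. It is the same for a curve as for the whole space.

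In this paper we ask which dimension of $X$ really governs the nesting. That is, we study
$$N_X(r):=\sup_{t>0}\|\mathrm{id}:H_t(X)\to H_{rt}(X)\|^2,\qquad r\ge1 .$$
This is also the best constant that can be used in [13, Lem. 4.6] for all radial kernels on $X$. Equivalently, it is the factor by which the regularization parameter must be decreased to guarantee that narrowing the kernel does not increase the approximation error function.

Since Gaussian learning rates adapt to the manifold or box-counting dimension of the data [17, 11], one might expect a metric dimension to appear. This is not what happens. Our main result, Theorem 3.1, associates with every set $X$ an *integer* $\kappa(X)$ such that
$$r^{\kappa(X)}\le N_X(r)\le C_{X,\varepsilon}\,r^{\kappa(X)+\varepsilon},\qquad r\ge1,\ \varepsilon>0. \tag{1}$$
By Theorem 3.4, $N_X(r)=r^d$ holds for some $r>1$ if and only if $X$ lies in no algebraic hypersurface. If $X$ lies in a variety of dimension $m\ge1$ and degree $D$, which may be singular and unbounded, Corollary 2.4 gives
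$$N_X(r)\le D\Big(\frac{2d}{m}\Big)^m r^m . \tag{2}$$
For example, an arc of a circle has exponent $1$, while an arc of the sine curve has exponent $2$.

Finite sets indicate why algebra enters. Vybíral [16] settled a conjecture of Novak by showing that the entrywise square of an $n\times n$ correlation matrix dominates the matrix with constant entries $1/n$. Since $k_{rt}/k_t$ is the square of a Gaussian kernel, Schur's product theorem then gives $N_X(r)\le n$ when $X$ has $n$ points. Here $n$ is the dimension of the space of all functions on $X$. For infinite sets we will replace it, roughly, by the dimension of the space of polynomials on $X$ of degree $dr$. Thus (2) extends this consequence of Vybíral's theorem to varieties of positive dimension. Such dimension counts were used by Altschuler and Parrilo [1] for low-rank approximation of kernels on bounded parts of varieties. Their additive error bounds do not control the quotients of quadratic forms that define $N_X$. We know of no earlier improvement of the exponent $d$ for general varieties, nor of any determination of the exponent for arbitrary sets.

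We end the introduction with notation and a precise statement of the known result. Throughout, $X\subset\mathbb R^d$ is nonempty. We write $k\ll k'$ on $X$ if $k'-k$ is a positive semidefinite function on $X$. By Theorem 6.1, $N_X(r)$ is the smallest $C$ such that $k_t\ll Ck_{rt}$ on $X$ for all $t>0$. A *copy* of $X$ is a set $c(X-w)$ with $c>0$ and $w\in\mathbb R^d$. All copies have the same function $N_X$. For a finitely supported signed measure $\nu$ we put $\mathcal E_t(\nu):=\iint k_t\,d\nu\,d\nu$.

**Theorem 1.1 ([15, 18])** *For all $t>0$ and $r\ge1$, the smallest $C$ with $k_t\ll Ck_{rt}$ on $\mathbb R^d$ is $r^d$. In particular, $1\le N_X(r)\le r^d$.*

## 2 Nesting constants and Hilbert functions

Our upper bounds rest on two lemmas. The first reduces the norm of the inclusion to the norm of a single wide Gaussian function.

**Lemma 2.1** *Let $r>1$ and $0<\beta<2r^{-2}$. If $\|e^{-\beta\|\cdot\|^2}\|^2_{H_1(X')}\le M$ for every copy $X'$ of $X$, then*
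$$N_X(r)\le M\,(1-\beta r^2/2)^{-d/2}.$$

The second bounds such norms by a trace. It comes from the Hilbert–Schmidt proof of Vybíral's inequality, see Khare [12]. For finite $X$, the choice $F=P$ gives that inequality for Gaussian kernel matrices.

**Lemma 2.2** *Let $\Psi:X\to\mathcal H$ be a feature map of $k_{1/\sqrt2}$, let $P$ be the orthogonal projection onto the closed span of $\Psi(X)$, and let $F$ be a self-adjoint Hilbert–Schmidt operator on $\mathcal H$. Then $f(x):=\langle F\Psi(x),\Psi(x)\rangle$ satisfies*
$$\|f\|^2_{H_1(X)}\le\operatorname{tr}(PF^2).$$

Let $h_X(j)$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $j$. This is the *Hilbert function* of $X$, and it is the same for all copies. We use its Abel means
$$S_X(z):=(1-z)\sum_{j\ge0}h_X(j)z^j,\qquad 0\le z<1 .$$

**Theorem 2.3** *For all $X\subset\mathbb R^d$, $r\ge1$, and $0<\theta\le1$, we have*
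$$N_X(r)\le 2^{\theta d}\,S_X(1-\theta/r).$$

By the degree of an algebraic set $V\subset\mathbb C^d$ we mean the sum of the degrees of all its irreducible components.

**Corollary 2.4** *Let $X$ be contained in an algebraic set of dimension $m$ and degree $D$. If $m=0$, then $N_X(r)\le D$. If $m\ge1$, then*
$$N_X(r)\le D\,\min\Big\{\frac{2d}{m},\,4D\Big\}^m\,r^m,\qquad r\ge1 .$$
*On the other hand, a union $X$ of $D$ parallel hyperplanes in $\mathbb R^{m+1}$ satisfies $\liminf_{r\to\infty}r^{-m}N_X(r)\ge D$.*

Thus there is a bound that does not involve the ambient dimension at all, and for fixed $d$ the linear dependence on the degree cannot be improved.

## 3 The nesting exponent

We now turn to arbitrary sets. Let $P_t^X$ be the orthogonal projection in $H_t(\mathbb R^d)$ onto the closed span of $\{k_t(\cdot,x'):x'\in X\}$, and define
$$u_t^X(x):=\|P^X_tk_t(\cdot,x)\|^2_{H_t(\mathbb R^d)}=\|k_t(\cdot,x)|_X\|^2_{H_t(X)},\qquad x\in\mathbb R^d .$$
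Then
$$1-u_t^X(x)=\sup\big\{f(x)^2:\ \|f\|_{H_t(\mathbb R^d)}\le1,\ f|_X=0\big\}. \tag{3}$$
This is the variance at $x$ of a Gaussian process with covariance $k_t$, conditioned on its values on $X$.

We say that a sequence of sets $(X_n)$ *determines* a point $x$ if $u_t^{X_n}(x)\to1$ for every $t>0$. Let $\kappa(X)$ be the largest dimension of a linear subspace of $\mathbb R^d$ all of whose points are determined by one sequence of copies of $X$. The copies may be magnified or shrunk.

**Theorem 3.1** *For every $X\subset\mathbb R^d$ and $\varepsilon>0$ there is a constant $C_{X,\varepsilon}$ such that (1) holds. In particular,*
$$\lim_{r\to\infty}\frac{\log N_X(r)}{\log r}=\kappa(X)\in\{0,1,\dots,d\}.$$

The upper bound uses compactness of the family of copies, in the spirit of Furstenberg's microsets [10]. In our setting the limit sets are real analytic, which is why the exponent is an integer. Two further ingredients are needed. The first says that a value which is somewhat uncertain at one bandwidth is almost completely uncertain at much smaller bandwidths.

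**Lemma 3.2** *Let $0<s\le t$. Then $u_t^X\le u_s^X$. Moreover, if $u_s^X(x)\le1-\delta$ for some $\delta>0$, then for every integer $K\ge1$ we have*
$$u_t^X(x)\le\Big(\frac{Ks^2}{\delta t^2}\Big)^K .$$

The second bounds $N_X$ by a weighted count of the cells of side $1/r$ on which the process is predictable.

**Lemma 3.3** *Let $T_X(r):=\sup_{X'}r^d\int_{[0,1]^d}u_r^{X'}(x)\,dx$, where $X'$ runs over the copies of $X$. Then $N_X(r)\le C_dT_X(r)$ for $r>1$, where $C_d$ depends only on $d$.*

Let us compare $\kappa$ with familiar dimensions. Write $\dim_ZX$ for the dimension of the Zariski closure of $X$ in $\mathbb C^d$. The Assouad dimension $\dim_AX$ is the infimum of those $p$ for which there is a $C$ with the following property: for every $L\in\mathbb N$, every copy of $X$ meets at most $CL^p$ of the $L^d$ congruent closed subcubes of $[0,1]^d$.

**Theorem 3.4** *We have $\dim_AX\le\kappa(X)\le\dim_ZX$. If $X$ is semialgebraic of dimension $m$, then $\kappa(X)=m$ and $r^m\le N_X(r)\le C_Xr^m$. Moreover, for arbitrary $X$ the following are equivalent:*

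*i) $X$ is Zariski dense, that is, no nonzero polynomial vanishes on $X$.*

*ii) $\kappa(X)=d$.*

*iii) $N_X(r)=r^d$ for all $r\ge1$.*

*iv) $N_X(r)=r^d$ for some $r>1$.*

Both inequalities between the dimensions can be strict, and an orthogonal projection can increase the exponent.

**Proposition 3.5** *The curve $X:=\{x\in\mathbb R^3:\|x\|=1,\ x_3=\sin x_1\}$ satisfies $\kappa(X)=1$ and $\dim_ZX=2$. Its projection $Y$ onto the $(x_1,x_3)$-plane satisfies $\dim_AY=1$ and $\kappa(Y)=2$.*

**Remark 3.6** We do not know whether $\varepsilon$ can be omitted from (1) for all sets, nor whether the factor $(2d/m)^m$ can be omitted from (2).

## 4 Radial kernels

Let $\mu\ne0$ be a finite Borel measure on $[0,\infty)$. For $\alpha>0$ consider the radial kernel $k_{\mu,\alpha}:=\int k_{\alpha t}\,d\mu(t)$ and its RKHS $H_{\mu,\alpha}(X)$, and put
$$N_{X,\mu}(r):=\sup_{\alpha>0}\|\mathrm{id}:H_{\mu,\alpha}(X)\to H_{\mu,r\alpha}(X)\|^2 .$$
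For a nonnegative risk function $\mathcal R$ we follow [13] and write
$$\mathcal R^*_{\lambda,k}:=\inf_{f\in H_k}\big(\lambda\|f\|_{H_k}^2+\mathcal R(f)\big),\qquad A_k(\lambda):=\mathcal R^*_{\lambda,k}-\mathcal R^*_{0,k}.$$

**Theorem 4.1** *We have $\max_\mu N_{X,\mu}(r)=N_X(r)$. Moreover, if $k:=k_{\mu,\alpha}$ and $k':=k_{\mu,r\alpha}$ satisfy $\mathcal R^*_{0,k}=\mathcal R^*_{0,k'}$, then*
$$A_{k'}(\lambda)\le A_k\big(N_X(r)\lambda\big),\qquad\lambda\ge0 .$$
*No smaller factor than $N_X(r)$ has this property, even if only Gaussian kernels and least squares risks of finitely supported distributions are considered.*

The assumption on $\mathcal R^*_{0,k}$ holds in the setting of [13, Thm. 4.1 v)], where both infima equal the Bayes risk. The next result shows that the dependence on algebraic structure is not peculiar to Gaussians.

**Corollary 4.2** *Let $\mu$ represent Student's kernel $(1+\|x-x'\|^2)^{-a}$, $a>0$. Suppose that $X$ is semialgebraic or Zariski dense, and let $p:=\min\{2a,\kappa(X)\}$. Then*
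$$r^p\le N_{X,\mu}(r)\le C_Xr^p,\qquad r\ge1,$$
*with $C_X=1$ in the Zariski dense case.*

### 4.1 Additional inclusions

The nesting constant also sharpens the comparisons of radial and Gaussian RKHSs in [13, Thms. 4.7 and 4.8].

**Theorem 4.3** *Let $s>0$. If $\mu$ is concentrated on $(0,s]$ and the integral below is finite, then $H_{\mu,1}(X)\subset H_s(X)$ and*
$$\|\mathrm{id}:H_{\mu,1}(X)\to H_s(X)\|^2\le\int N_X(s/t)\,d\mu(t).$$
*For any $\mu$ with $\mu([s,\infty))>0$ we have*
$$\|\mathrm{id}:H_s(X)\to H_{\mu,1}(X)\|^2\le\Big(\int_{[s,\infty)}\frac{d\mu(t)}{N_X(t/s)}\Big)^{-1}.$$

In particular, the assumption $\int t^{-d}d\mu<\infty$ of [13, Thm. 4.7] can be replaced by $\int t^{-m}d\mu<\infty$ on a variety of dimension $m$. On an arbitrary set it suffices that $\int t^{-p}d\mu<\infty$ for some $p>\kappa(X)$.

## 5 Proofs

**Proof of Lemma 2.1:** Fix a copy $X'$. Its translates are also copies, so Theorem 6.1 gives, for every $w\in\mathbb R^d$,
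$$e^{-\beta\|x-w\|^2}e^{-\beta\|x'-w\|^2}\ll Mk_1(x,x')\quad\text{on }X'.$$
This relation is preserved if we multiply both sides by $e^{-\delta\|x-w\|^2}e^{-\delta\|x'-w\|^2}$, where $\delta>0$, and integrate over $w$. Since
$$\int_{\mathbb R^d}e^{-c\|x-w\|^2-c\|x'-w\|^2}dw=\Big(\frac{\pi}{2c}\Big)^{d/2}e^{-c\|x-x'\|^2/2},\qquad c>0,$$
we obtain
$$k_s\ll M\Big(\frac{\beta+\delta}{\delta}\Big)^{d/2}k_t\quad\text{on }X',\qquad s^2:=\frac{\beta+\delta}2,\quad t^2:=1+\frac\delta2 .$$
Choose $\delta:=(2-\beta r^2)/(r^2-1)$. Then $t=rs$ and
$$\frac{\beta+\delta}{\delta}=\frac{2-\beta}{2-\beta r^2}\le\frac1{1-\beta r^2/2}.$$
Letting $X'$ run over the dilates of $X$ gives the asserted comparison on $X$ for every pair of parameters with ratio $r$. ■

**Proof of Lemma 2.2:** The map $x\mapsto\Psi(x)\otimes\Psi(x)$ into the Hilbert–Schmidt operators is a feature map of $(k_{1/\sqrt2})^2=k_1$. For $x\in X$ we have $P\Psi(x)=\Psi(x)$, and hence $f(x)=\langle PFP,\Psi(x)\otimes\Psi(x)\rangle_{HS}$. Theorem 6.1 yields
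$$\|f\|_{H_1(X)}^2\le\|PFP\|^2_{HS}\le\|FP\|_{HS}^2=\operatorname{tr}(PF^2).\qquad■$$

**Proof of Theorem 2.3:** Since $S_X\ge1$, we may assume $r>1$. We use the Hermite expansion of the Gaussian kernel with a free scale parameter, see e.g. [9]. Let $p_n$ be the orthonormal polynomials of the standard normal distribution. Mehler's formula states that, for $0<\rho<1$ and $y,y'\in\mathbb R$,
$$\sum_{n\ge0}\rho^np_n(y)p_n(y')=\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho(y-y')^2}{2(1-\rho^2)}+\frac{\rho(y^2+y'^2)}{2(1+\rho)}\Big).$$
Put $\sigma^2:=(1-\rho^2)/\rho$ and
$$\psi_n(y):=(1-\rho^2)^{1/4}\rho^{n/2}p_n(\sigma y)\,e^{-(1-\rho)y^2/2}.$$
Let $0<q<1$. Applying the formula with the parameters $\rho$ and $q\rho$ gives
$$\sum_n\psi_n(y)\psi_n(y')=e^{-(y-y')^2/2},\qquad\sum_nq^n\psi_n(y)^2=b^{-1/2}e^{-\beta y^2}, \tag{4}$$
where
$$b:=\frac{1-q^2\rho^2}{1-\rho^2},\qquad\beta:=\frac{(1-\rho)(1-q)}{1+q\rho}.$$

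For $\eta\in\mathbb N_0^d$ let $\psi_\eta(x):=\prod_i\psi_{\eta_i}(x_i)$. By (4), $\Psi(x):=(\psi_\eta(x))_\eta\in\ell_2(\mathbb N_0^d)$ is a feature map of $k_{1/\sqrt2}$, and the diagonal operator $F$ with entries $q^{|\eta|}$ satisfies
$$\langle F\Psi(x),\Psi(x)\rangle=b^{-d/2}e^{-\beta\|x\|^2}.$$
Let $\Pi_j$ be the projection onto the coordinates $|\eta|\le j$, so that $F^2=(1-q^2)\sum_jq^{2j}\Pi_j$.

Fix a copy $X'$ and let $P$ project onto the closed span of $\Psi(X')$. The rank of $\Pi_jP$ is the dimension of the span of the functions $\psi_\eta|_{X'}$, $|\eta|\le j$. Up to a common positive factor, these functions span the polynomials of degree at most $j$ on $X'$. The rank is therefore $h_X(j)$. Since $\Pi_jP$ is a contraction,
$$\operatorname{tr}(P\Pi_j)=\|\Pi_jP\|_{HS}^2\le h_X(j).$$
Lemma 2.2 now shows that
$$\|e^{-\beta\|\cdot\|^2}\|^2_{H_1(X')}\le b^dS_X(q^2). \tag{5}$$

Finally, choose $q^2:=1-\theta/r$ and $\rho^2:=r/(r+2)$. Then $b=1+\theta/2$. Using $q\ge q^2\ge1-1/r$, we also have
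$$1-\rho=\frac2{r+2+\sqrt{r(r+2)}}\le\frac1{r+1},\qquad1-q=\frac{\theta}{r(1+q)}\le\frac\theta{2r-1}.$$
Hence $\beta\le\theta/(2r^2)$, and Lemma 2.1 and (5) give
$$N_X(r)\le(1+\theta/2)^d(1-\theta/4)^{-d/2}S_X(1-\theta/r).$$
The assertion follows from $(1+\theta/2)(1-\theta/4)^{-1/2}\le e^{\theta/2+\theta/6}\le2^\theta$. ■

**Proof of Corollary 2.4:** Applying Theorem 6.3 to each irreducible component and summing, we get $h_X(j)\le D\binom{j+m}m$. Thus $S_X(z)\le D(1-z)^{-m}$, and Theorem 2.3 yields
$$N_X(r)\le2^{\theta d}D\,(r/\theta)^m .$$
For $m=0$ let $\theta\to0$. For $m\ge1$ the choice $\theta:=m/d$ gives (2). Furthermore, the affine hull of $X$ has dimension $h_X(1)-1<2Dm$. Mapping it isometrically into $\mathbb R^{2Dm}$ changes neither $N_X$ nor $h_X$, so (2) also holds with $2Dm$ in place of $d$.

For the last assertion write $X=S\times\mathbb R^m$, where $S\subset\mathbb R$ has $D$ points, and put $s:=r^{-1/2}$ and $t:=r^{1/2}$. The quotient $\mathcal E_s/\mathcal E_t$ is multiplicative on product measures. On $\mathbb R^m$ its supremum is $r^m$ by Theorem 1.1. For the counting measure on $S$ it tends to $D^2/D=D$ as $r\to\infty$. ■

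**Proof of Lemma 3.2:** By translation we may assume $x=0$. The monotonicity follows from $k_t(\cdot,0)=k_s(\cdot,0)\,k_{\sqrt{t^2-s^2}}(\cdot,0)$ and the product rule in Theorem 6.1.

Now assume $u_s^X(0)\le1-\delta$. We may also assume $\tau:=\sqrt K s<t$, since otherwise the asserted bound is at least $1$. The function
$$f:=\frac{(I-P_s^X)k_s(\cdot,0)}{1-u_s^X(0)}\in H_s(\mathbb R^d)$$
vanishes on $X$ and satisfies $f(0)=1$ and $\|f\|^2\le1/\delta$. Hence $g:=k_s(\cdot,0)-f$ agrees with $k_s(\cdot,0)$ on $X$, and we have $g(0)=0$ and $\|g\|^2=\|f\|^2-1\le1/\delta$.

By the product rule, $g^K\in H_\tau(\mathbb R^d)$ has squared norm at most $\delta^{-K}$. It vanishes to order $K$ at the origin, so its expansion in the basis $(e_{\tau,\eta})$ of Theorem 6.2 contains only terms with $|\eta|\ge K$. Multiplication by $e^{-(t^2-\tau^2)\|\cdot\|^2}$ maps $e_{\tau,\eta}$ to $(\tau/t)^{|\eta|}e_{t,\eta}$. Consequently,
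$$\big\|g^Ke^{-(t^2-\tau^2)\|\cdot\|^2}\big\|^2_{H_t(\mathbb R^d)}\le(\tau/t)^{2K}\delta^{-K}.$$
The function on the left agrees with $k_t(\cdot,0)$ on $X$, which proves the assertion. ■

**Proof of Lemma 3.3:** We have $u_t^{X}(x)=u_{t/c}^{c(X-w)}(c(x-w))$. Therefore every copy $X'$ and every axis-parallel cube $Q$ of side $\ell$ satisfy
$$t^d\int_Qu_t^{X'}(x)\,dx\le T_X(t\ell),\qquad t>0. \tag{6}$$
Now fix $t:=1/\sqrt2$ and $\Psi(y):=k_t(\cdot,y)\in H_t(\mathbb R^d)$, and consider the positive trace class operator
$$F:=\pi^{-d/2}\int_{\mathbb R^d}e^{-\|y\|^2/r^2}\,\Psi(y)\otimes\Psi(y)\,dy .$$
A Gaussian integration shows that
$$\langle F\Psi(x),\Psi(x)\rangle=(1+r^{-2})^{-d/2}e^{-\beta\|x\|^2},\qquad\beta:=\frac1{1+r^2}.$$
By Theorem 6.2, $\langle Ff,f\rangle\le\pi^{-d/2}\int f^2\le2^{d/2}\|f\|^2$, and so $F^2\le2^{d/2}F$. Lemma 2.2 then gives
$$\|e^{-\beta\|\cdot\|^2}\|^2_{H_1(X')}\le2^{3d/2}\operatorname{tr}(P_t^{X'}F)=\Big(\frac8\pi\Big)^{d/2}\int_{\mathbb R^d}e^{-\|y\|^2/r^2}u_t^{X'}(y)\,dy .$$
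Tile $\mathbb R^d$ by the cubes $\sqrt2r(z+[0,1]^d)$, $z\in\mathbb Z^d$. By (6), the integral of $u_t^{X'}$ over each of them is at most $2^{d/2}T_X(r)$. The maxima of $e^{-\|y\|^2/r^2}$ over these cubes sum to $(2\sum_{j\ge0}e^{-2j^2})^d\le3^d$. Since $\beta r^2<1$, Lemma 2.1 completes the proof. ■

**Proof of Theorem 3.1:** Write $\kappa:=\kappa(X)$.

*Step 1: The lower bound.* Let the copies $(X_n)$ determine a subspace $E$ of dimension $\kappa$, and let $\nu$ be finitely supported on $E$. For $x\in E$, the squared distance of $k_r(\cdot,x)$ from the span of $\{k_r(\cdot,x'):x'\in X_n\}$ is $1-u_r^{X_n}(x)$, which tends to $0$. Hence there are finitely supported $\nu_n$ on $X_n$ with $\mathcal E_r(\nu_n-\nu)\to0$. By Theorem 1.1, also $\mathcal E_1(\nu_n-\nu)\to0$. Passing to the limit in $\mathcal E_1(\nu_n)\le N_X(r)\mathcal E_r(\nu_n)$ shows that $k_1\ll N_X(r)k_r$ on $E$. Theorem 1.1, applied to $E$, gives $N_X(r)\ge r^\kappa$.

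*Step 2: Limits of copies.* The basis functions of Theorem 6.2 are entire, and
$$\sum_\eta|e_{t,\eta}(z)|^2=e^{4t^2\|\operatorname{Im}z\|^2},\qquad z\in\mathbb C^d .$$
Thus $x\mapsto k_t(\cdot,x)=\sum_\eta e_{t,\eta}(x)e_{t,\eta}$ extends to an entire map into the complexification of $H_t(\mathbb R^d)$. Extending the inner product bilinearly, we see that each $u_t^{X'}$ extends to an entire function bounded in modulus by $e^{4t^2\|\operatorname{Im}z\|^2}$. For fixed $t$ these functions therefore form a normal family. In particular, they are locally equicontinuous.

Given any sequence of copies, we can thus pass to a subsequence $(X_n)$ such that, for each $j\in\mathbb N$, $u_j^{X_n}$ converges locally uniformly on $\mathbb C^d$ to a function $v_j$. On $\mathbb R^d$ we have $1\ge v_1\ge v_2\ge\dots\ge0$ by Lemma 3.2. The set
$$Z:=\bigcap_{j}\{x\in\mathbb R^d:v_j(x)=1\}$$
is the real zero set of the entire function $\sum_je^{-j^3}(1-v_j)$.

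We claim that every smooth submanifold $M\subset Z$ has dimension at most $\kappa$. We may assume that $M$ is bounded. Fix $w\in M$ and let $E$ be the tangent space at $w$. Choose $n_j$ such that $u_{j^2}^{X_{n_j}}\ge1-1/j$ on $M$, and consider the copies $Y_j:=j(X_{n_j}-w)$. Then $u_j^{Y_j}\ge1-1/j$ on $j(M-w)$. Every $x\in E$ is a limit of points $x_j\in j(M-w)$. For fixed $t$ and $j\ge t$, monotonicity gives $u_t^{Y_j}(x_j)\ge1-1/j$, and equicontinuity then gives $u_t^{Y_j}(x)\to1$. So $(Y_j)$ determines $E$, which proves the claim.

By Theorem 6.4, $Z\cap[0,1]^d$ is therefore covered by finitely many Lipschitz images of cubes of dimension at most $\kappa$. Call the $L^d$ congruent closed subcubes of $[0,1]^d$ the *$L$-cells*. We conclude that
$$Z\text{ meets }O(L^\kappa)\text{ of the }L\text{-cells as }L\to\infty. \tag{7}$$

*Step 3: A uniform covering property.* Fix $\varepsilon>0$. We claim that there is an integer $n\ge2$ with the following property. For every copy $X'$ there is an $L\in\{2,\dots,n\}$ such that $u_n^{X'}\le1-1/n$ holds on all but at most $\frac12L^{\kappa+\varepsilon}$ of the $L$-cells.

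Suppose not. For each $n$ choose a copy $X_n$ for which the property fails, and pass to a subsequence as in Step 2, keeping the original indices. By (7) there is an $L\ge2$ such that $Z$ meets at most $\frac12L^{\kappa+\varepsilon}$ of the $L$-cells. The union $U$ of the other cells is compact and disjoint from $Z$. The closed sets $\{v_j=1\}$ decrease to $Z$, so there are $j$ and $\delta>0$ with $v_j\le1-2\delta$ on $U$. For large $n$ in the subsequence we then have $L\le n$ and
$$u_n^{X_n}\le u_j^{X_n}\le1-\delta\le1-1/n\quad\text{on }U .$$
This contradicts the choice of $X_n$.

*Step 4: Iteration.* Let $n$ be as in Step 3 and put $B:=(dn^3)^d$. Consider $r\ge n$, a copy $X'$, and the corresponding $L$. On the exceptional cells we use (6). On the other cells we use Lemma 3.2 with $s=n$, $\delta=1/n$, and $K=d$, which gives $u_r^{X'}\le Br^{-2d}$. Hence
$$r^d\int_{[0,1]^d}u_r^{X'}(x)\,dx\le\tfrac12L^{\kappa+\varepsilon}\,T_X(r/L)+B . \tag{8}$$
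Let $\Theta(R):=\sup_{1\le r\le R}r^{-\kappa-\varepsilon}T_X(r)$, which is finite because $T_X(r)\le r^d$. For $r\le n$ we have $T_X(r)\le B$, and for $r\ge n$ we have $r/L\ge1$ in (8). Therefore $\Theta(R)\le\frac12\Theta(R)+B$ for all $R$, that is,
$$T_X(r)\le2B\,r^{\kappa+\varepsilon},\qquad r\ge1 . \tag{9}$$
The upper bound in (1) now follows from Lemma 3.3. ■

**Proof of Theorem 3.4:** If an $L$-cell contains a point $x'$ of a copy $X'$, then $u_L^{X'}(x)\ge k_L(x,x')^2\ge e^{-2d}$ on this cell. Hence $X'$ meets at most $e^{2d}T_X(L)$ cells, and (9) gives $\dim_AX\le\kappa(X)$. The inequality $\kappa(X)\le\dim_ZX$ follows from Corollary 2.4 and the lower bound in (1).

A semialgebraic set of dimension $m$ contains a smooth $m$-dimensional manifold and has a Zariski closure of dimension $m$, see [5, Secs. 2.8 and 2.9]. So all three dimensions equal $m$, and the bounds on $N_X$ follow from (1) and Corollary 2.4.

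*i) $\Rightarrow$ ii).* We use the familiar relation between flat limits of kernels and polynomial interpolation [6, 8] to show that the copies $X/n$ determine every point. If this fails, then by (3) there are $t$, $x$, $\delta>0$, and, along a subsequence, functions $f_n$ in the unit ball of $H_t(\mathbb R^d)$ that vanish on $X/n$ and satisfy $f_n(x)\ge\delta$. We may assume that $f_n$ converges weakly to some $f$, and then $f\ne0$.

Fix a multi-index $\eta$. By i), the evaluations at points of $X$ span the dual of the space of polynomials $g$ of degree at most $|\eta|$. So there are finitely many $x_i\in X$ and $c_i\in\mathbb R$ with $\sum_ic_ig(x_i)=\partial^\eta g(0)$ for all such $g$. Derivatives of any fixed order are uniformly bounded on the unit ball of $H_t(\mathbb R^d)$. Taylor's theorem therefore gives
$$0=n^{|\eta|}\sum_ic_if_n(x_i/n)=\partial^\eta f_n(0)+O(1/n).$$
Thus $\partial^\eta f(0)=0$ for all $\eta$. Since $f$ is real analytic, $f=0$, a contradiction.

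The implication ii) $\Rightarrow$ i) follows from $\kappa(X)\le\dim_ZX$. The equivalence of ii) and iii) follows from (1) and Theorem 1.1, and iii) $\Rightarrow$ iv) is trivial.

*iv) $\Rightarrow$ iii).* For finitely supported $\nu\ne0$ we have
$$\mathcal E_t(\nu)=(4\pi t^2)^{-d/2}\int_{\mathbb R^d}|\hat\nu(\xi)|^2e^{-\|\xi\|^2/(4t^2)}d\xi .$$
Draw $\xi$ with density proportional to this integrand and put $W:=\|\xi\|^2/(4t^2)$. Then
$$\mathcal E_{t/r}(\nu)/\mathcal E_t(\nu)=r^d\,\mathbb E\,e^{-(r^2-1)W},\qquad r\ge1 .$$
If $N_X(r_0)=r_0^d$ for some $r_0>1$, there is a sequence of pairs $(\nu,t)$, with $\nu$ supported on $X$, along which $W\to0$ in probability. The same sequence shows that $N_X(r)=r^d$ for every $r$. ■

**Proof of Proposition 3.5:** The set $Y$ is an arc of the sine curve, so $\dim_AY=1$. A polynomial vanishing on $Y$ vanishes on the whole sine curve by analyticity. It then vanishes on every line $x_3=c$ with $|c|\le1$, and hence is zero. Therefore $\kappa(Y)=2$. It also follows that $h_X(j)\ge\binom{j+2}2$, and since $X$ lies in a sphere, $\dim_ZX=2$.

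As $X$ contains an arc, $\kappa(X)\ge1$. Suppose that copies $X_n=(X-w_n)/\ell_n$ determine a two-dimensional subspace $E$. By (3), if functions $g_n$ vanish on $X_n$ and $g_ne^{-\|\cdot\|^2}$ is bounded in $H_1(\mathbb R^3)$, then $g_n\to0$ on $E$. By Theorem 6.2, this boundedness holds whenever the $g_n$ are entire and $\sup_{n,\eta}|\partial^\eta g_n(0)|<\infty$. We apply this observation twice, passing to subsequences as needed.

First take $g_n(x):=c_n(\|w_n+\ell_nx\|^2-1)$, where $c_n>0$ is chosen so that $c_n(\ell_n^2,\,2\ell_nw_n,\,\|w_n\|^2-1)$ is a unit vector. These functions converge to a nonzero polynomial $a\|x\|^2+\langle b,x\rangle+c$ that vanishes on $E$. So $a=c=0$ and $E=b^\perp$. Consequently,
$$\ell_n=o(\|w_n\|),\qquad\|w_n\|^2-1=o(\ell_n\|w_n\|)=o(\|w_n\|^2).$$
Hence $\ell_n\to0$, and $w_n$ converges to a unit vector $w$ with $E=w^\perp$.

Next let $G(x):=x_3-\sin x_1$ and take $g_n(x):=G(w_n+\ell_nx)/\max\{\ell_n,|G(w_n)|\}$. For large $n$, all derivatives of $g_n$ at $0$ are bounded by $1$. These functions converge to $c'+c''\langle\nabla G(w),x\rangle$ with $\max\{|c'|,c''\}=1$. The limit vanishes on $E$, so $c'=0$ and $c''=1$. It follows that $G(w)=0$ and that $w$ is parallel to $\nabla G(w)=(-\cos w_1,0,1)$. Thus $w_2=0$, $w_3=\sin w_1$, and $w_1=-\sin w_1\cos w_1$. This forces $w=0$, contradicting $\|w\|=1$. ■

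**Proof of Theorem 4.1:** The relation $k_{\alpha t}\ll N_X(r)k_{r\alpha t}$ holds on $X$ for all $t\ge0$. Integrating with respect to $\mu$ gives $N_{X,\mu}\le N_X$, and equality holds for the Dirac measure at $1$. Hence $\lambda\|f\|^2_{H_{k'}}\le N_X(r)\lambda\|f\|^2_{H_k}$ for $f\in H_k$. Adding $\mathcal R(f)$ and taking infima gives the inequality.

Now let $0<C<N_X(r)$. There are $t>0$ and a finite set $S\subset X$ on which $k_t\ll Ck_{rt}$ fails. The kernel matrices $K_t$ and $K_{rt}$ of $S$ are invertible, so some $y\in\mathbb R^S$ satisfies $y^\top K_{rt}^{-1}y>Cy^\top K_t^{-1}y$. For the risk $\mathcal R(f):=|S|^{-1}\sum_{x\in S}(f(x)-y_x)^2$ and every $s>0$ we have
$$\mathcal R^*_{0,k_s}=0,\qquad A_{k_s}(\lambda)=\lambda\,y^\top(K_s+|S|\lambda I)^{-1}y .$$
Therefore $A_{k_{rt}}(\lambda)>A_{k_t}(C\lambda)$ for all sufficiently small $\lambda>0$. ■

**Proof of Corollary 4.2:** The representing measure of $k_{\mu,\alpha}$ has density $2\Gamma(a)^{-1}\alpha^{-2a}t^{2a-1}e^{-t^2/\alpha^2}$, see the proof of [13, Cor. 4.3]. After multiplication by $\alpha^{2a}$ this density increases with $\alpha$, so $N_{X,\mu}(r)\le r^{2a}$. Together with Theorems 3.4 and 4.1, this gives the upper bound.

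For the lower bound we may assume $\kappa:=\kappa(X)\ge1$. We first find copies $X_n$ and a $\kappa$-dimensional subspace $E$ such that, for each $x\in E$, the distance of $k_{\mu,r}(\cdot,x)$ from the span of $\{k_{\mu,r}(\cdot,x'):x'\in X_n\}$ tends to $0$. In the semialgebraic case, take $X_n:=n(X-w)$, where $w$ lies on a $\kappa$-dimensional submanifold of $X$ with tangent space $E$ at $w$, and use the continuity of the kernel. In the Zariski dense case, take $X_n:=X/n$ and $E:=\mathbb R^d$. The spectral measure of $k_{\mu,r}$ is the law of $\sqrt2\,rt\,\zeta$, where $t\sim\mu$ and $\zeta$ is an independent standard normal vector, and so it has an exponential moment. Hence the functions in the unit ball of $H_{\mu,r}(\mathbb R^d)$ are real analytic, with uniformly bounded derivatives of each order. The proof of i) $\Rightarrow$ ii) in Theorem 3.4 therefore applies unchanged.

Since $k_{\mu,1}\ll r^dk_{\mu,r}$ on $\mathbb R^d$, Step 1 of the proof of Theorem 3.1 now gives $k_{\mu,1}\ll N_{X,\mu}(r)k_{\mu,r}$ on $E$. On $E$, the spectral density of $k_{\mu,1}$ is a constant multiple of
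$$\omega(\xi):=\int_0^\infty t^{2a-1-\kappa}e^{-t^2-\|\xi\|^2/(4t^2)}dt,$$
and that of $k_{\mu,r}$ is the same multiple of $r^{-\kappa}\omega(\xi/r)$. By Bochner's theorem, $N_{X,\mu}(r)\ge r^\kappa\omega(\xi)/\omega(\xi/r)$ for $\xi\ne0$. As $\xi\to0$, $\omega(\xi)$ is asymptotic to a positive multiple of $1$, $\log(1/\|\xi\|)$, or $\|\xi\|^{2a-\kappa}$, according as $2a>\kappa$, $2a=\kappa$, or $2a<\kappa$. In each case the lower bound tends to $r^p$. ■

**Proof of Theorem 4.3:** The function $N_X$ is a supremum of continuous functions and hence measurable. On $X$ we have $k_t\ll N_X(s/t)k_s$ for $0<t\le s$, and $N_X(t/s)^{-1}k_s\ll k_t$ for $t\ge s$. Integrate these relations with respect to $\mu$, use $\int_{[s,\infty)}k_t\,d\mu(t)\ll k_{\mu,1}$ in the second case, and apply Theorem 6.1. ■

## 6 Appendix

We collect the published results used above. The first is due to Aronszajn [2]. For part iv), see also [14, Thm. 4.21].

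**Theorem 6.1** *Let $k$ and $k'$ be kernels on a set $X$, and let $C>0$.*

*i) We have $k\ll Ck'$ if and only if $H_k\subset H_{k'}$ and $\|\mathrm{id}\|^2\le C$. In particular, $f(x)f(x')\ll Ck'(x,x')$ if and only if $f\in H_{k'}$ and $\|f\|_{H_{k'}}^2\le C$.*

*ii) The RKHS of the restriction of $k$ to a subset consists of the restrictions of functions in $H_k$. Its norm is the smallest norm of an extension.*

*iii) If $f\in H_k$ and $g\in H_{k'}$, then $fg\in H_{kk'}$ and $\|fg\|_{H_{kk'}}\le\|f\|_{H_k}\|g\|_{H_{k'}}$.*

*iv) If $\Psi:X\to\mathcal H$ is a feature map of $k$ and $v\in\mathcal H$, then $\langle v,\Psi(\cdot)\rangle$ belongs to $H_k$ and has norm at most $\|v\|$.*

The basis in the next theorem is from [15], see also [14, Thm. 4.42]. The inequality follows from the Fourier description of the norm, because the Fourier transform of $e^{-t^2\|\cdot\|^2}$ is bounded by $(\pi/t^2)^{d/2}$.

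**Theorem 6.2** *For $t>0$, the functions*
$$e_{t,\eta}(x):=\Big(\frac{(2t^2)^{|\eta|}}{\eta!}\Big)^{1/2}x^\eta e^{-t^2\|x\|^2},\qquad\eta\in\mathbb N_0^d,$$
*form an orthonormal basis of $H_t(\mathbb R^d)$. Moreover, $\int f^2\,dx\le(\pi/t^2)^{d/2}\|f\|^2$ for all $f\in H_t(\mathbb R^d)$.*

**Theorem 6.3 (Chardin [7])** *Let $V\subset\mathbb C^d$ be an irreducible variety of dimension $m$ and degree $D$. Then, for every $j\ge0$, the restrictions to $V$ of the polynomials of degree at most $j$ form a space of dimension at most $D\binom{j+m}m$.*

The last result is a special case of Hironaka's uniformization theorem, see [4, Thm. 0.1].

**Theorem 6.4** *Let $Z\ne\emptyset$ be the zero set of a real analytic function on $\mathbb R^d$, and let $m$ be the largest dimension of a smooth submanifold contained in $Z$. Then $Z$ is the image of a real analytic manifold, whose components have dimension at most $m$, under a proper real analytic map.*
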